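# Classical distortion models as neighbourhoods: a short proof for finite spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighbourhoods of a probability measure are a standard tool in robustness analysis. Montes, Miranda and Destercke showed that, on a finite space and around a strictly positive probability, the pari mutuel, linear vacuous and constant odds ratio models are balls of explicit distorting functions. They also determined which metric axioms these functions satisfy. We give a short proof of these results from the definitions alone. One identity treats the constant odds ratio model both on gambles and on events, without quoting Walley's description of its credal set. One calculation, adapted from the theory of Hilbert's projective metric, yields the axioms for all the distorting functions.

**Keywords:** Neighbourhood models, pari mutuel model, linear vacuous mixtures, constant odds ratio, likelihood ratio.

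## 1. Introduction

When an estimated probability $P_0$ is only partly trusted, it is natural to replace it by a set of probabilities. This set may be specified through betting prices, as in the pari mutuel, linear vacuous and constant odds ratio models [10, Sec. 2.9], or as a ball around $P_0$.

Montes, Miranda and Destercke [8] proved that these three models admit both descriptions when the space is finite and $P_0$ is strictly positive. Their main result comes in four parts [8, Thms. 5, 9, 14 and 18], because the constant odds ratio model can be taken on gambles or on events. Each part is accompanied by the axioms that its distorting function satisfies [8, Props. 6, 10, 15 and 19].

Our goal is to prove all these statements more simply, by writing them in terms of the ratio $P(\cdot)/P_0(\cdot)$. There are two main savings.

- For the constant odds ratio model, [8] quotes Walley's description of the credal set on gambles and makes a separate computation on events. Here both cases follow from the defining equation, through one identity and one test gamble. Neither coherence nor extreme points are needed.
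- The axioms are checked in [8] one function at a time, using an inductive lemma, continuity estimates, and triangle inequalities split into two and three cases. Here they are checked once, without induction or cases. The argument also covers [8, Prop. 19], whose proof is omitted there.

The ball identities for the other two models are rearrangements of inequalities, here as in [8]. For the pari mutuel model we dispense with the appeal to [7, Cor. 1], and with the assumption that the radius is small.

The ingredients have clear precedents. The description of the constant odds ratio credal set is due to Walley [10]. We know it through [8, Prop. 12], and have not compared our derivation with his. This set is a density ratio class, and lower expectations over such classes go back to DeRobertis and Hartigan [4]. Our identity (7) extends to all gambles a calculation made for indicators in the proof of [8, Prop. 17(b)]. Multiplying ratios is the classical way to prove the triangle inequality for the Hilbert and Funk metrics: see [1], [5, Lem. 2.1], [3, Rem. 2] and, for the simplex, [9]. What we add is the arrangement of these ideas into one self-contained proof. In other directions, the pari mutuel and linear vacuous models have been treated jointly as vertical barrier models [6], and the linear vacuous ball reappears in [2, Prop. 2.3].

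Section 2 fixes the notation and Section 3 gives the general construction. Sections 4 and 5 apply it to the models, and Section 6 concludes. The proofs are collected in the Appendix.

## 2. Preliminary concepts

### 2.1. Credal sets

Throughout, $\mathcal X$ is a finite set with at least two elements. We write $\mathbb P(\mathcal X)$ for the probability measures on $\mathcal X$, and $\mathbb P^*(\mathcal X)$ for those giving positive mass to every point. As in [8], the centre $P_0$ always belongs to $\mathbb P^*(\mathcal X)$.

A *gamble* is a function $f:\mathcal X\to\mathbb R$. Its expectation is $P(f)$, and $f^\pm=\max\{\pm f,0\}$. We identify an event $A$ with its indicator $I_A$, and a point $x$ with $\{x\}$. If $\underline P$ is a real functional on events or on gambles, its *credal set* is
$$\mathcal M(\underline P)=\{P\in\mathbb P(\mathcal X)\mid P(f)\ge \underline P(f)\text{ for every } f \text{ in the domain of }\underline P\}.$$

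### 2.2. Distorting functions

A *distorting function* is a non-negative function $d$ of two probability measures. Its ball with centre $P_0$ and radius $\delta>0$ is
$$B_d^\delta(P_0)=\{P\in\mathbb P(\mathcal X)\mid d(P,P_0)\le\delta\}.$$
The following axioms are studied in [8], with $P,Q,R$ ranging over $\mathbb P^*(\mathcal X)$.

- **Ax.1:** $d(P,Q)=0$ if and only if $P=Q$.
- **Ax.2:** $d(P,R)\le d(P,Q)+d(Q,R)$.
- **Ax.3:** $d(P,Q)=d(Q,P)$.
- **Ax.4:** $d(P,\alpha Q+(1-\alpha)R)\le\max\{d(P,Q),d(P,R)\}$ for $\alpha\in[0,1]$.
- **Ax.5:** $d(\cdot,Q)$ is continuous.

Whenever we establish Ax.4 and Ax.5, we do so for each of the two arguments of $d$.

## 3. Distortion models: general setting

Given $P\in\mathbb P(\mathcal X)$, $Q\in\mathbb P^*(\mathcal X)$ and a non-zero gamble $u\ge0$, put
$$r(u)=\frac{P(u)}{Q(u)},\qquad m=\min_{x\in\mathcal X}r(x),\qquad M=\max_{x\in\mathcal X}r(x).$$
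Multiplying $mQ(x)\le P(x)\le MQ(x)$ by $u(x)$ and summing over $x$ gives
$$m\le r(u)\le M. \tag{1}$$
In particular, $m\le r(\mathcal X)=1\le M$.

For a family $\mathcal F$ of ordered pairs of non-empty events, define
$$\kappa_{\mathcal F}(P,Q)=\min_{(A,B)\in\mathcal F}\frac{r(A)}{r(B)}=\min_{(A,B)\in\mathcal F}\frac{P(A)Q(B)}{P(B)Q(A)}. \tag{2}$$
Here and below, terms with a zero denominator are left out. No such terms occur when $P\in\mathbb P^*(\mathcal X)$.

**Proposition 1.** *Suppose that $\mathcal F$ contains $(A,\mathcal X)$ or $(A,A^c)$ for every event $A\ne\emptyset,\mathcal X$. Then, on $\mathbb P^*(\mathcal X)\times\mathbb P^*(\mathcal X)$, the function $1-\kappa_{\mathcal F}$ takes values in $[0,1)$ and satisfies Ax.1, Ax.2, Ax.4 and Ax.5. It also satisfies Ax.3 if $\mathcal F$ is closed under reversal of pairs.*

**Remark 1.** It is also shown in [8, Prop. 2] that $\mathcal M(h\circ P_0)$ is a ball of a premetric, that is, of a distorting function with $d(P,P)=0$. Here $h:[0,1]\to[0,1]$ is increasing, fixes $0$ and $1$, and satisfies $h(t)\le t$. A two-valued version of the function used there is enough. Let $d(P,Q)=0$ if $P(A)\ge h(Q(A))$ for all $A$, and $d(P,Q)=1$ otherwise. Then $d(P,P)=0$ because $h(t)\le t$, and $B_d^{1/2}(P_0)=\mathcal M(h\circ P_0)$ by definition. ◆

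## 4. Pari mutuel and linear vacuous models

We begin with the two models that bound $r$ from one side.

**Definition 1.** For $\delta>0$, the *pari mutuel model* is
$$\underline P_{PMM}(A)=\max\{0,(1+\delta)P_0(A)-\delta\}.$$
For $\delta\in(0,1)$, the *linear vacuous model* is $\underline P_{LV}(A)=(1-\delta)P_0(A)$ for $A\neq\mathcal X$, with $\underline P_{LV}(\mathcal X)=1$.

The distorting functions attached to them in [8] are
$$d_{PMM}(P,Q)=\max_{A\ne\mathcal X}\frac{Q(A)-P(A)}{1-Q(A)},\qquad d_{LV}(P,Q)=\max_{A\ne\emptyset}\frac{Q(A)-P(A)}{Q(A)}.$$
The two quotients are $r(A^c)-1$ and $1-r(A)$. Hence, by (1),
$$d_{PMM}(P,Q)=M-1,\qquad d_{LV}(P,Q)=1-m. \tag{3}$$
These are the singleton formulas of [8, Props. 6(c) and 10(c)].

**Theorem 2** ([8, Thms. 5 and 9]). *Let $P_0\in\mathbb P^*(\mathcal X)$.*

*(a) For every $\delta>0$, $\mathcal M(\underline P_{PMM})=B^\delta_{d_{PMM}}(P_0)$.*

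*(b) For every $\delta\in(0,1)$, $\mathcal M(\underline P_{LV})=B^\delta_{d_{LV}}(P_0)$.*

**Proposition 3** ([8, Props. 6 and 10]). *On $\mathbb P^*(\mathcal X)\times\mathbb P^*(\mathcal X)$, both $d_{PMM}$ and $d_{LV}$ satisfy Ax.1, Ax.4 and Ax.5, and $d_{LV}$ also satisfies Ax.2.*

A single example shows that the remaining axioms fail.

**Example 1.** Let $P_1,P_2,P_3$ give a fixed point the masses $4/5$, $2/5$, $1/5$, and spread the remaining mass uniformly over the other points. By (3),
$$d_{PMM}(P_1,P_3)=3>1+1=d_{PMM}(P_1,P_2)+d_{PMM}(P_2,P_3),$$
so $d_{PMM}$ violates Ax.2. Moreover, $d_{PMM}(P_2,P_1)=2$, $d_{LV}(P_1,P_2)=2/3$ and $d_{LV}(P_2,P_1)=1/2$, so both functions violate Ax.3. ◆

## 5. Constant odds ratio

The third model is defined implicitly, and compares two values of $r$.

**Definition 2.** Let $\delta\in(0,1)$ and $c=1-\delta$. The *constant odds ratio model* assigns to a gamble $f$ the unique solution $t=\underline P_{COR}(f)$ of
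$$c\,P_0\big((f-t)^+\big)=P_0\big((f-t)^-\big). \tag{4}$$
Its restriction to events is denoted by $\underline Q_{COR}$.

The solution exists and is unique. Indeed, the left side of (4) minus the right side is continuous and strictly decreasing in $t$, non-negative at $\min f$ and non-positive at $\max f$.

The distorting functions of [8] are now
$$d_{COR}(P,Q)=\max_{A,B\ne\emptyset}\left\{1-\frac{P(A)Q(B)}{P(B)Q(A)}\right\},\qquad d'_{COR}(P,Q)=\max_{A\ne\emptyset,\mathcal X}\left\{1-\frac{P(A)Q(A^c)}{P(A^c)Q(A)}\right\}. \tag{5}$$
By (1),
$$d_{COR}(P,Q)=1-\frac mM. \tag{6}$$
If $P$ vanishes on a non-empty event $A$, the pair $(A,A^c)$ shows that both functions equal $1$. Their balls of radius $\delta<1$ therefore lie in $\mathbb P^*(\mathcal X)$, the domain used in [8].

**Theorem 4** ([8, Thms. 14 and 18]). *For every $P_0\in\mathbb P^*(\mathcal X)$ and $\delta\in(0,1)$,*
$$\mathcal M(\underline P_{COR})=B^\delta_{d_{COR}}(P_0)\qquad\text{and}\qquad\mathcal M(\underline Q_{COR})=B^\delta_{d'_{COR}}(P_0).$$

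Writing out these balls gives the descriptions of the two credal sets by odds [8, Eqs. (24) and (27)]. In [8] those descriptions are the starting point of the proof, whereas here they are consequences.

**Proposition 5** ([8, Props. 15 and 19]). *On $\mathbb P^*(\mathcal X)\times\mathbb P^*(\mathcal X)$, both $d_{COR}$ and $d'_{COR}$ satisfy Ax.1–Ax.5. In particular, they are distances.*

Finally, one segment of probabilities settles when the radius is attained, for all four functions.

**Proposition 6** (cf. [8, Props. 7, 11, 16 and 20]). *Let $P_0\in\mathbb P^*(\mathcal X)$ and $a=1/\min_xP_0(x)-1$. For $d\in\{d_{LV},d_{COR},d'_{COR}\}$ and $\delta\in(0,1)$, some $P\in\mathbb P(\mathcal X)$ satisfies $d(P,P_0)=\delta$. For $d=d_{PMM}$ and $\delta>0$, such a $P$ exists if and only if $\delta\le a$.*

The hypothesis of [8, Prop. 7] is that $\delta<P_0(A)/P_0(A^c)$ for all $A\ne\emptyset,\mathcal X$. It implies $\delta<a$, so that result is included.

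## 6. Conclusions

On a finite space with a strictly positive centre, each of the four credal sets is given by a condition on the ratio $r=P/P_0$.

| Model | Condition |
|---|---|
| Pari mutuel | $M\le1+\delta$ |
| Linear vacuous | $m\ge1-\delta$ |
| Constant odds ratio on gambles | $m\ge(1-\delta)M$ |
| Constant odds ratio on events | $r(A)\ge(1-\delta)\,r(A^c)$ for all $A\neq\emptyset,\mathcal X$ |

Solving each condition for $\delta$ produces its distorting function, and the triangle inequalities come from the fact that ratios multiply. The further results of [8], on probability intervals, extreme points, $k$-monotonicity and conditioning, are neither used nor reproved here.

## Appendix A. Proofs

**Proof of Proposition 1.** Write $\kappa=\kappa_{\mathcal F}$. It is a minimum of finitely many positive continuous functions of $(P,Q)$. Hence it is positive and continuous, which gives Ax.5.

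*Ax.1.* Clearly $\kappa(P,P)=1$. If $P\ne Q$, some event $A\neq\emptyset,\mathcal X$ has $P(A)<Q(A)$. Then $r(A)<1=r(\mathcal X)<r(A^c)$, so $\kappa(P,Q)<1$. In particular, $1-\kappa$ takes values in $[0,1)$.

*Ax.2.* For each pair $(A,B)$, the quotient in (2) for $(P,R)$ is the product of those for $(P,Q)$ and $(Q,R)$. So $\kappa(P,R)\ge st$, where $s=\kappa(P,Q)$ and $t=\kappa(Q,R)$. Since $s,t\le1$,
$$1-\kappa(P,R)\le1-st=(1-s)+s(1-t)\le(1-s)+(1-t).$$

*Ax.3.* Exchanging $P$ and $Q$ in (2) amounts to exchanging $A$ and $B$.

*Ax.4.* The condition $\kappa(P,Q)\ge\lambda$ says that $P(A)Q(B)\ge\lambda P(B)Q(A)$ for all $(A,B)\in\mathcal F$. These inequalities are linear in each of $P$ and $Q$. Thus the sublevel sets of $1-\kappa$ are convex in each argument, which is Ax.4. □

**Proof of Theorem 2.** Take $Q=P_0$ in the definition of $r$.

(a) The truncation at $0$ imposes no constraint on a probability. The inequality $P(A)\ge(1+\delta)P_0(A)-\delta$ is the same as $P(A^c)\le(1+\delta)P_0(A^c)$. By (1), it holds for all $A$ if and only if $M\le1+\delta$. Now apply (3).

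(b) By (1), $P\in\mathcal M(\underline P_{LV})$ if and only if $m\ge1-\delta$. Again apply (3). □

**Proof of Proposition 3.** We have $d_{LV}=1-\kappa_{\mathcal F}$ for $\mathcal F=\{(A,\mathcal X)\mid A\ne\emptyset\}$, so Proposition 1 applies to it.

Exchanging $P$ and $Q$ inverts $r$, so (3) gives $d_{LV}(Q,P)=1-1/M$. Hence $d_{PMM}(P,Q)=\varphi(d_{LV}(Q,P))$, where $\varphi(s)=s/(1-s)$. The function $\varphi$ is continuous and strictly increasing on $[0,1)$, with $\varphi(0)=0$. It therefore preserves Ax.1, as well as Ax.4 and Ax.5, which hold for $d_{LV}$ in both arguments. □

**Proof of Theorem 4.** Fix $P\in\mathbb P(\mathcal X)$ and take $Q=P_0$ in the definition of $r$. A constant gamble $f$ has $\underline P_{COR}(f)=P(f)$, so it imposes no constraint.

Let $f$ be non-constant and put $g=f-\underline P_{COR}(f)$. By (4), $P_0(g^-)=cP_0(g^+)$. As $g\ne0$ and $P_0$ is strictly positive, both $g^+$ and $g^-$ are non-zero. Therefore
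$$P(f)-\underline P_{COR}(f)=P(g^+)-P(g^-)=P_0(g^+)\,\big[\,r(g^+)-c\,r(g^-)\,\big]. \tag{7}$$
So the constraint imposed by $f$ is exactly $r(g^+)\ge c\,r(g^-)$.

*Events.* Let $f=I_A$ with $A\ne\emptyset,\mathcal X$. Then $g$ takes two values, of opposite signs, and the larger one is taken on $A$. Thus $g^+$ and $g^-$ are positive multiples of $I_A$ and $I_{A^c}$, and the constraint reads $r(A)\ge c\,r(A^c)$. It is automatic when $r(A^c)=0$. By (5), these constraints together say that $d'_{COR}(P,P_0)\le\delta$.

*Gambles.* By (6), $d_{COR}(P,P_0)\le\delta$ means $m\ge cM$. If this holds, (1) gives $r(g^+)\ge m\ge cM\ge c\,r(g^-)$, so every constraint is met.

If instead $m<cM$, choose points with $r(x)=m$ and $r(y)=M$. They are distinct, so the gamble
$$f=\frac{I_x}{P_0(x)}-c\,\frac{I_y}{P_0(y)}$$
satisfies $cP_0(f^+)=c=P_0(f^-)$. Hence $\underline P_{COR}(f)=0$, while $P(f)=m-cM<0$. Thus $P\notin\mathcal M(\underline P_{COR})$. □

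**Proof of Proposition 5.** By (5), both functions have the form $1-\kappa_{\mathcal F}$. For $d_{COR}$, the family consists of all pairs of non-empty events. For $d'_{COR}$, it consists of the pairs $(A,A^c)$ with $A\ne\emptyset,\mathcal X$. Both families contain these complementary pairs and are closed under reversal, so Proposition 1 gives all five axioms. □

**Proof of Proposition 6.** Let $x$ minimise $P_0(x)$, let $E$ be the point mass at $x$, and put $P=(1-t)P_0+tE$ for $t\in[0,1]$. With $Q=P_0$, we have $M=r(x)=1+ta$ and $m=r(\{x\}^c)=1-t$. So, at $(P,P_0)$,
$$d_{LV}=t,\qquad d_{COR}=d'_{COR}=1-\frac{1-t}{1+ta},\qquad d_{PMM}=ta.$$
As $t$ runs over $[0,1]$, the first two expressions cover $[0,1]$ and the last covers $[0,a]$. Finally, every $P\in\mathbb P(\mathcal X)$ has $M\le1/P_0(x)$, so $d_{PMM}(P,P_0)\le a$. □
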